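\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\GF}{GF}

\title{When Does Helper Selection Beat Blind Repair?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regenerating code, a failed storage node is rebuilt from $d$ helpers, and any $k$ of the $n$ nodes must recover the file. For single failures and equal downloads from all helpers, Ahmad and Wang determined the $(n,k,d)$ values for which choosing the helpers can improve the storage-bandwidth tradeoff of blind repair. They also constructed a code that realizes the improvement at the minimum-bandwidth point. Their proof evaluates a minimum cut and the rank of a random code by two long combinatorial arguments.

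This paper gives a short, self-contained proof of their whole theorem, including the code. Neither quantity is evaluated. Instead, we show that any $k$ nodes can compute all the packets crossing some cut of an information flow graph, and that these packets are values of a linearized polynomial at linearly independent points. The code has exact repair and is given by a closed formula over $\GF(p^{nd})$, for any prime $p\geq n$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{distributed} storage system must keep a file recoverable while its nodes fail and are replaced. Regenerating codes \cite{dimakis} trade the amount stored per node against the amount that a replacement node, the \emph{newcomer}, downloads from its \emph{helpers}. The tradeoff in \cite{dimakis} is that of \emph{blind repair}, where the code has to work for every choice of helpers.

A system that chooses its helpers can sometimes store more. The following example is from \cite{elrouayheb}. Identify six nodes with the vertices of $K_{3,3}$, put one packet of a maximum distance separable (MDS) code on each edge, and let each node store the packets on its three edges. A newcomer copies one packet from each neighbor. Any three nodes see at least $7$ edges, so they can recover a file of $7$ packets. Blind repair with the same storage and bandwidth supports only $6$.

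For which parameters is such a gain possible? Ahmad and Wang answered this question in the main theorem of \cite{aw}, restated below as Proposition~\ref{prop:main}. The theorem has three parts: a converse for all history-dependent helper choices, a scheme with a strictly larger minimum cut in every remaining case, and a code that attains this minimum cut. The last two parts account for nearly all of the proof.

In this work, we prove all three parts from first principles. The main new step concerns the code. To show that a code attains the minimum cut, we do not need to know which cut is the minimum. It is enough to find, for each set of $k$ nodes, \emph{some} cut whose capacity is at most the number of independent packets known to those nodes. We obtain this cut by adding the nodes of large degree that the set can rebuild, and then failing the enlarged set in a fixed order. Once the code no longer needs a min-cut formula, the rest of the theorem does not need one either, since the strict gain follows from the pigeonhole principle applied to an arbitrary cut.

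\section{Problem Statement}
\subsection{Regenerating Codes with Helper Selection}
Throughout, the integers $n$, $k$, and $d$ satisfy
\begin{align}
n\geq 2,\qquad 1\leq k\leq n,\qquad 1\leq d\leq n-1. \label{eq:range}
\end{align}
In particular, $k>d$ is allowed. The network has $n$ \emph{positions} $1,\dots,n$, each occupied by one \emph{active} node with storage $\alpha$. Nodes fail one at a time. A newcomer takes the position of the failed node and downloads an amount $\beta$ from each of $d$ helpers among the other $n-1$ active nodes. A code meets the \emph{reliability requirement} if, after any sequence of failures, any $k$ active nodes determine the file, whose size is $\mathcal{M}$. It has \emph{exact repair} if each newcomer stores exactly what its predecessor stored.

A \emph{dynamic} helper selection scheme may use the whole history to choose the helpers. A \emph{stationary} scheme is the special case in which position $v$ is always repaired from a fixed set $D_v$ of $d$ positions.

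\subsection{Information Flow Graphs and Blind Repair}
A finite history is recorded by an information flow graph (IFG) \cite{dimakis}. Every node $x$ that has ever existed is represented by an edge $x_{\inp}\to x_{\out}$ of capacity $\alpha$. A source $s$ has an edge of infinite capacity to $x_{\inp}$ for each of the $n$ initial nodes $x$. For each helper $y$ of a newcomer $x$, there is an edge $y_{\out}\to x_{\inp}$ of capacity $\beta$. A \emph{data collector} $t$ reads $k$ active nodes through edges of infinite capacity from their output vertices.

Let $\mathcal{G}_A$ be the set of IFGs that a scheme $A$ produces under all failure sequences, and let $\DC(G)$ be the set of data collectors of $G$. With $(x)^+=\max(x,0)$, define
\begin{align}
C_A(\alpha,\beta)&=\min_{G\in\mathcal{G}_A}\ \min_{t\in\DC(G)}\mincut_G(s,t),\\
B(\alpha,\beta)&=\sum_{i=0}^{k-1}\min\big((d-i)^+\beta,\alpha\big). \label{eq:B}
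\end{align}
By the cut-set bound \cite{ahlswede}, a code that meets the reliability requirement under $A$ has $\mathcal{M}\leq C_A(\alpha,\beta)$. The corresponding min-cut value for blind repair is $B(\alpha,\beta)$ \cite{dimakis}. These two facts explain the meaning of the theorem, but its proof uses neither.

\subsection{Comparison to the Existing Proofs}
Table~\ref{tab} compares our argument with that of \cite{aw}. Ahmad and Wang later presented the cut analysis \cite{aw1,awj} and the code \cite{awffr} separately. That account keeps the same plan: the file size comes from an exact min-cut formula, and the code is drawn at random and then verified. We know of no other proof that covers all $(n,k,d)$.

\begin{table*}[t]
\caption{The steps behind the achievability and coding parts of the theorem.}
\label{tab}
\centering
\begin{tabular}{|p{2.3cm}||p{7.9cm}|p{5.6cm}|}
\hline
Step & Ahmad and Wang \cite{aw} & This paper\\
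\hline\hline
Value of the minimum cut & Reduction to permutations by the four-step procedure \textsc{Modify}, then optimization over permutations and over groups (Propositions 2--4 and 8, Corollary 2) & Not needed\\
\hline
Strict gain & Deduced from those formulas (Proposition 9) & Read off an arbitrary cut (Section~\ref{sec:gain})\\
\hline
Coded packets & Random network coding on an auxiliary graph, then verification (Lemma 2) & Values of one polynomial (Section~\ref{sec:desc})\\
\hline
Reconstruction & Rank computed by the procedure \textsc{Count} and matched to the min-cut formula (Proposition 11, Claims 3--5) & One cut for each set of $k$ nodes (Section~\ref{sec:rec})\\
\hline
\end{tabular}
\end{table*}

Several ingredients are borrowed. The helper selection schemes and the layout of the code are those of \cite{aw}. So are the pigeonhole observation and the inequality $r\leq d$ in Section~\ref{sec:gain}, which are applied there to the exact formula. Our converse finds the same obstructions as \cite[Lemma 1 and Claim 1]{aw}, by shorter coloring arguments. Scanning a cut from its oldest node is due to \cite{dimakis}.

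Placing packets on the edges of a graph goes back to \cite{rashmi,elrouayheb}. For $k\leq d$, Silberstein and Etzion \cite{se} showed that such a code on a $d$-regular graph beats blind repair exactly when the graph has no $k$-clique, and they analyzed regular complete multipartite graphs. Regular graphs cannot give the whole theorem, since none exists when $nd$ is odd. Finally, our packets form a Gabidulin code \cite{gabidulin} followed by local MDS codes, a standard device for locally repairable codes \cite{rawat,calis}. Our contribution is the direct comparison of code and cut on irregular graphs in Section~\ref{sec:rec}, and the short route to the theorem that it opens.

\section{Preview of the Proof}
Take $(n,k,d)=(7,4,3)$ and $(\alpha,\beta)=(3,1)$. No $3$-regular graph on $7$ vertices exists, so we use the complete bipartite graph with parts $\{1,2,3\}$ and $\{4,5,6,7\}$. Each edge carries a packet. Nodes $1$, $2$, and $3$ have four edges each but room for only three packets, so we arrange that any three of the four determine the last.

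A data collector reading nodes $4,5,6,7$ sees $12$ packets, of which at most $9$ are independent. Failing these four nodes and cutting their downloads gives a cut of capacity $12$, which is too large to be useful. However, the collector can also rebuild nodes $1$, $2$, and $3$. If these three fail first and the other four afterwards, then only $9$ packets pass from old nodes to new ones. The collector knows all $9$, and no local relation ties them together. Since they fill a cut, their number is at least the min-cut value, whatever that value is. The general proof follows this example.

\section{The Main Results}
\subsection{When Does Choosing the Helpers Pay?}
\begin{proposition}[{Ahmad and Wang \cite[Proposition 1]{aw}}]\label{prop:main}
Let $(n,k,d)$ satisfy \eqref{eq:range}, and consider the conditions
\begin{center}
(i) $d=1$, $k=3$, and $n$ is odd;\qquad (ii) $k\leq\left\lceil\frac{n}{n-d}\right\rceil$.
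\end{center}
\begin{itemize}
\item[(a)] If (i) or (ii) holds, then $C_A(\alpha,\beta)=B(\alpha,\beta)$ for every dynamic scheme $A$ and every $(\alpha,\beta)$.
\item[(b)] If neither holds, then $C_A(\alpha,\beta)>B(\alpha,\beta)$ for some scheme $A$ and some $(\alpha,\beta)$.
\item[(c)] For the scheme and the pair provided in (b), and any $\mathcal{M}\leq C_A(\alpha,\beta)$, an explicit code over a finite field meets the reliability requirement.
\end{itemize}
\end{proposition}

Part (a) is proved in Section~\ref{sec:converse}. Parts (b) and (c) follow from the two propositions below, with $(\alpha,\beta)=(d,1)$ measured in packets.

\subsection{Graph Repair Schemes and Their Notation}
\begin{definition}
Let $H$ be a simple graph on the positions $1,\dots,n$. A vertex is \emph{heavy} if its degree exceeds $d$. The graph is \emph{admissible} if all degrees are at least $d$ and every heavy vertex is smaller than all its neighbors. An admissible graph defines a stationary scheme in which $D_v$ consists of the $d$ smallest neighbors of $v$. We write $C_H$ for the value $C_A(d,1)$ of this scheme.
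\end{definition}

Note that two heavy vertices of an admissible graph are never adjacent.

\begin{proposition}\label{prop:gain}
If neither (i) nor (ii) holds, then there is an explicit admissible graph $H$ with $C_H\geq B(d,1)+1$.
\end{proposition}

The proof is given in Section~\ref{sec:gain}.

\begin{proposition}\label{prop:code}
Let $H$ be admissible and let $p\geq n$ be prime. There is an explicit linear exact-repair code over $\GF(p^{nd})$, with $(\alpha,\beta)=(d,1)$ and $\mathcal{M}=C_H$, that meets the reliability requirement under the scheme of $H$.
\end{proposition}

The proof is given in Section~\ref{sec:code}. A smaller file is padded to the size $C_H$, which is an integer because all finite capacities are integers.

\section{Proofs of the Cut Bounds}
\subsection{Cuts as Sets of Nodes}
Let $T$ be a set of nodes of an IFG, active or not. For $x\in T$, put $w_T(x)=\alpha$ if $x$ is an initial node, and otherwise
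\begin{align*}
w_T(x)=\min\big(\beta\cdot|\{\text{helpers of $x$ outside $T$}\}|,\ \alpha\big).
\end{align*}
Let $w(T)=\sum_{x\in T}w_T(x)$.

\begin{lemma}\label{lem:cut}
The value $\mincut_G(s,t)$ is the minimum of $w(T)$ over all sets $T$ containing the $k$ nodes read by $t$.
\end{lemma}
\begin{IEEEproof}
Given a cut of finite capacity, let $T$ be the set of nodes whose output vertex is on the side of $t$. It contains the nodes read by $t$. For a fixed such $T$, the input vertices can be placed independently of each other. If $x\notin T$, placing $x_{\inp}$ with $s$ costs nothing. If $x\in T$, placing $x_{\inp}$ with $s$ costs $\alpha$, while placing it with $t$ costs $\beta$ per helper outside $T$, or $\infty$ if $x$ is initial. The cheapest placement costs $w(T)$.
\end{IEEEproof}

List $T$ from oldest to youngest as $x_0,x_1,\dots$, with any initial nodes first. Helpers are older than the node they help, so $x_i$ has at most $i$ helpers in $T$. Hence
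\begin{align}
w_T(x_i)\geq\min\big((d-i)^+\beta,\alpha\big). \label{eq:term}
\end{align}
Summing over $i<k$ gives $C_A(\alpha,\beta)\geq B(\alpha,\beta)$ for every $A$.

\subsection{Proof of Proposition~\ref{prop:main}(a)}\label{sec:converse}
Fix $A$. It remains to find a history and a set $T$ that contains $k$ active nodes and has $w(T)\leq B(\alpha,\beta)$. Begin by failing positions $1,\dots,n$ in this order, and call the newcomers $y_1,\dots,y_n$.

\emph{Condition (ii).} At most $n-d-1$ of $y_1,\dots,y_{v-1}$ are not helpers of $y_v$. We can therefore color $y_1,\dots,y_n$ greedily with $n-d$ colors so that each node is helped by all earlier nodes of its color. Some color occurs at least $\lceil n/(n-d)\rceil\geq k$ times. Let $T$ consist of $k$ nodes of that color. Then $x_i$ has exactly $i$ helpers in $T$, so $w(T)=B(\alpha,\beta)$.

\emph{Condition (i).} Give $y_1,\dots,y_n$ distinct colors, and let every later newcomer inherit the color of its only helper. While some color belongs to exactly one active node, fail that node. Each such step reduces the number of colors among the active nodes, so the process stops. No color then has exactly one active node, and since $n$ is odd, some color has at least three. Let $T$ consist of all nodes of that color, active or not. Every member except the oldest has its helper in $T$, so $w(T)\leq\min(\beta,\alpha)=B(\alpha,\beta)$. \hfill\IEEEQED

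\subsection{Proof of Proposition~\ref{prop:gain}}\label{sec:gain}
Put $r=\lceil n/(n-d)\rceil$, so that $r<k\leq n$. By Lemma~\ref{lem:cut}, we need an admissible $H$ such that $w(T)\geq B(d,1)+1$ whenever $T$ contains $k$ active nodes of an IFG of its scheme.

\emph{Case 1: $d\geq2$.} Since $r<n$, we have $n-d\geq2$, and so
\begin{align*}
r=1+\left\lceil\frac{d}{n-d}\right\rceil\leq1+\left\lceil\frac d2\right\rceil\leq d.
\end{align*}
Split $1,\dots,n$ into $r$ intervals, called families, all of size $n-d$ except that the first may be smaller. Join two positions when they lie in different families. All degrees are at least $d$ and only the first family can contain heavy vertices, so this graph is admissible.

Among the $r+1$ oldest nodes of $T$, two have their positions in the same family, say $x_j$ and $x_i$ with $j<i\leq r$. Then $x_j$ is not a helper of $x_i$, so $w_T(x_i)\geq d-i+1$. This also holds if $x_i$ is initial, because $\alpha=d$. Since $i\leq\min(d,k-1)$, one of the first $k$ bounds \eqref{eq:term} has improved by $1$, as required.

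\emph{Case 2: $d=1$.} Now $r=2$ and $B(1,1)=1$. If $n$ is even, then $k\geq3$, and we take the edges $\{1,2\},\{3,4\},\dots$. If $n$ is odd, then $k\geq4$ because (i) fails, and we take the edges $\{1,2\},\{1,3\}$ together with $\{4,5\},\{6,7\},\dots$. Both graphs are admissible, and their components have fewer than $k$ vertices. Thus $T$ has nodes in at least two components. In each of these, the oldest node of $T$ has no helper in $T$. Hence $w(T)\geq2$. \hfill\IEEEQED

\begin{remark}
Up to renumbering, Case 1 uses the family repair scheme of \cite{aw}, and Case 2 uses its family-plus scheme.
\end{remark}

\section{An Explicit Exact-Repair Code}\label{sec:code}
\subsection{The Description of the Code}\label{sec:desc}
Let $q=p^{nd}$, and fix a basis $\{b_{u,j}:1\leq u\leq n,\ 0\leq j<d\}$ of $\GF(q)$ over $\GF(p)$. To an edge $e=\{u,v\}$ of $H$ with $u<v$, assign the point
\begin{align}
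\xi_e=b_{u,0}+v\,b_{u,1}+\dots+v^{d-1}b_{u,d-1}.
\end{align}
Represent the file $(a_0,\dots,a_{\mathcal{M}-1})\in\GF(q)^{\mathcal{M}}$ by the polynomial
\begin{align}
f(X)=\sum_{i=0}^{\mathcal{M}-1}a_iX^{p^i},
\end{align}
which is a $\GF(p)$-linear map on $\GF(q)$. The \emph{packet on $e$} is $f(\xi_e)$. Position $v$ stores the $d$ packets on the edges joining $v$ to $D_v$.

\begin{lemma}\label{lem:packets}
The packets have the following two properties.

\textbf{Property 1:} The packets on any $d$ edges at a vertex determine the packets on all edges at that vertex.

\textbf{Property 2:} If a set $E$ of at least $\mathcal{M}$ edges has at most $d$ edges at each vertex, then its packets determine the file.
\end{lemma}
\begin{IEEEproof}
Let $V_u$ be the $\GF(p)$-span of $b_{u,0},\dots,b_{u,d-1}$. The points of the edges with smaller end $u$ lie in $V_u$. Any $d$ or fewer of them are linearly independent by the Vandermonde determinant, since $1,\dots,n$ are distinct modulo $p$.

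Property 1 is trivial at a vertex of degree $d$. A heavy vertex $u$ is the smaller end of all its edges, so any $d$ of their points span $V_u$, and the property follows from the linearity of $f$.

For Property 2, the points of $E$ are linearly independent because the sum of the $V_u$ is direct. If two files give the same packets on $E$, the difference of their polynomials vanishes on the span of these points. It then has at least $p^{\mathcal{M}}$ roots and degree at most $p^{\mathcal{M}-1}$, so it is zero.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:code}}\label{sec:rec}
\emph{Repair.} When position $v$ fails, each $u\in D_v$ computes the packet on $\{u,v\}$ by Property 1 and sends it. These are exactly the $d$ lost packets.

\emph{Reconstruction.} Let $S$ be any set of $k$ positions, and put
\begin{align*}
U=S\cup\{\text{heavy vertices with at least $d$ neighbors in $S$}\}.
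\end{align*}
By Property 1, applied first at the vertices of $S$ and then at those of $U\setminus S$, the contents of $S$ determine the packet on every edge that meets $U$.

Consider the IFG obtained from the initial network by failing the positions of $U$ once each, in increasing order. Let $T$ be its set of newcomers. They are all active, and there are at least $k$ of them. The downloads that enter $T$ from outside correspond to the set of ordered pairs
\begin{align*}
P=\{(u,v): v\in U,\ u\in D_v,\ \text{and ($u\notin U$ or $u>v$)}\}.
\end{align*}
Let $E$ be the set of edges $\{u,v\}$ with $(u,v)\in P$. The pairs $(u,v)$ and $(v,u)$ cannot both lie in $P$, so Lemma~\ref{lem:cut} gives
\begin{align}
|E|=|P|=w(T)\geq C_H=\mathcal{M}.
\end{align}

We check that $E$ has at most $d$ edges at each vertex $u$. This is clear unless $u$ is heavy, which leaves two cases.
\begin{itemize}
\item If $u\in U$, then no pair $(u,v)$ lies in $P$, because $u$ is smaller than its neighbors. So every edge of $E$ at $u$ joins $u$ to one of the $d$ positions in $D_u$.
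\item If $u\notin U$, then every edge of $E$ at $u$ joins $u$ to a neighbor in $U$. That neighbor is not heavy, so it lies in $S$. By the definition of $U$, there are fewer than $d$ such neighbors.
\end{itemize}
Every edge of $E$ meets $U$, so the contents of $S$ determine the packets on $E$. By Property 2, they determine the file. \hfill\IEEEQED

This completes the proof of Proposition~\ref{prop:main}.

\section{Conclusion}
We have reproved the characterization of Ahmad and Wang for all $(n,k,d)$, together with a code that attains the improved minimum cut at $\alpha=d\beta$. The converse consists of two colorings, the strict gain is a pigeonhole argument, and reconstruction follows from one cut for each data collector.

The field was chosen to keep the proof short, and we have not tried to minimize it: a packet has $nd\log_2p$ bits. The longer analysis in \cite{aw} also yields the entire tradeoff curve of the family schemes and their optimality for certain parameters. Those are separate results, which we have neither used nor reproved.

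\begin{thebibliography}{99}
\bibitem{ahlswede}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{aw}
I.~Ahmad and C.-C. Wang, ``When and by how much can helper node selection improve regenerating codes?'' arXiv:1401.4509, 2014.

\bibitem{aw1}
I.~Ahmad and C.-C. Wang, ``When can helper node selection improve regenerating codes? Part I: Graph-based analysis,'' arXiv:1604.08231, 2016.

\bibitem{awj}
I.~Ahmad and C.-C. Wang, ``When can intelligent helper node selection improve the performance of distributed storage networks?'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{awffr}
I.~Ahmad and C.-C. Wang, ``Flexible fractional repetition codes for distributed storage networks,'' arXiv:1604.08230.

\bibitem{calis}
G.~Calis and O.~O. Koyluoglu, ``A general construction for PMDS codes,'' \emph{IEEE Commun. Lett.}, vol.~21, no.~3, 2017.

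\bibitem{dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{elrouayheb}
S.~El~Rouayheb and K.~Ramchandran, ``Fractional repetition codes for repair in distributed storage systems,'' in \emph{Proc. Allerton Conf.}, 2010, arXiv:1010.2551.

\bibitem{gabidulin}
E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Inf. Transm.}, vol.~21, no.~1, 1985.

\bibitem{rashmi}
K.~V. Rashmi, N.~B. Shah, P.~V. Kumar, and K.~Ramchandran, ``Explicit construction of optimal exact regenerating codes for distributed storage,'' in \emph{Proc. Allerton Conf.}, 2009, arXiv:0906.4913.

\bibitem{rawat}
A.~S. Rawat, O.~O. Koyluoglu, N.~Silberstein, and S.~Vishwanath, ``Optimal locally repairable and secure codes for distributed storage systems,'' arXiv:1210.6954, 2012.

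\bibitem{se}
N.~Silberstein and T.~Etzion, ``Optimal fractional repetition codes based on graphs and designs,'' arXiv:1401.4734, 2014.
\end{thebibliography}

\end{document}
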